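# Existence of Local Invariants of Polynomial Dynamical Systems: ∃ℝ-Complete without Control, PSPACE-Complete with Control and Switching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Invariant generation begins with the question of whether a safe set contains any nonempty invariant. We study this question for local invariants, the sets in which the dynamics can remain for a positive time. For one or several polynomial vector fields and a safe set given by a quantifier-free formula, it is complete for the existential theory of the reals. For algebraic safe sets, this determines the complexity of deciding whether the largest invariant, in the usual all-time sense, is nonempty. With control inputs and adversarial switching between two or more modes, the question is PSPACE-complete. It is already PSPACE-hard for linear dynamics and quadratic equality constraints.

## 1. Introduction

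A safety proof for a cyber-physical system usually exhibits an *invariant*: a set of safe states that the dynamics does not leave, or that a controller can prevent it from leaving. Checking a proposed invariant is well understood. Finding one is a search through sets of unknown shape, and the most basic question about this search is whether there is anything to find.

Elimination theory answers the question exactly. Simmons and Platzer [1] adapt the Rosenfeld–Gröbner algorithm to compute the largest invariant of a polynomial vector field inside a real algebraic set. Their degree bound is a tower of exponentials. They ask for a singly exponential method and propose treating inequalities as well. The obstacle is that the largest invariant is defined by Lie derivatives of all orders, and in dimension $n$ as many as $2^n-1$ of them can vanish at a point that lies on no invariant (Example 6).

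We show that this obstacle can be avoided when deciding whether an invariant exists. The question translates in *polynomial time* into a single existential sentence of real arithmetic, so it is no harder than finding a real zero of one polynomial. For one vector field, the sentence uses Lie derivatives of order less than $n$ only. It evaluates their gradients just outside the invariant, where they reveal its normal directions.

We also show where such a translation stops being possible, unless $\exists\mathbb R=\mathrm{PSPACE}$. Suppose that the environment switches between modes, while a controller observes the mode and tries to keep the state safe. Then existence of a local invariant (Definition 4) is PSPACE-complete. The results are summarized below.

| Existence of a nonempty local invariant | One mode | Two or more modes |
|---|---|---|
| Polynomial vector fields, quantifier-free safe set | $\exists\mathbb R$-complete | $\exists\mathbb R$-complete |
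| Control systems and implicit differential equations and inequalities | $\exists\mathbb R$-hard, in PSPACE | PSPACE-complete |

In the first row, if the safe set is algebraic, the largest local invariant is the all-time invariant computed in [1]. In the other cases our upper bounds concern local invariance only. We do not determine the exact complexity of the lower left entry.

**Structure of the Paper.** Section 2 reviews the real geometry and complexity theory that we need, and reduces arbitrary local invariants to manifolds. Section 3 proves the first row of the table (Theorem 11). Corollary 12 extends the upper bound to all existential queries about the largest algebraic invariant. Section 4 gives an elimination procedure for control systems (Theorem 15) and the matching lower bound (Theorem 16). Section 5 discusses related work, and Section 6 lists open questions. Two standard lemmas, marked "(Appendix)", are proved after the references.

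## 2. Mathematical Background

### 2.1. Semialgebraic Sets and Limits

We freely use the following tools from [2]: Tarski–Seidenberg transfer, semialgebraic choice, Nash (analytic and semialgebraic) stratifications, finiteness of the set of critical values of a Nash function, and Puiseux expansions of semialgebraic curves. A nonempty semialgebraic set $G$ has the same dimension as its Zariski closure, and $\dim(\overline G\setminus G)<\dim G$. Here a bar over a set denotes Euclidean closure. To *shrink* a ball or manifold is to replace it by a smaller nonempty open one.

**Lemma 1 (Appendix).** *Let $\Omega\subseteq\mathbb R^r$ be an open ball. Let $(y,\epsilon)\mapsto F_\epsilon(y)$ be a semialgebraic map on $\Omega\times(0,\epsilon_0)$ such that $F_0(y)=\lim_{\epsilon\to0}F_\epsilon(y)$ exists for every $y$. After shrinking $\Omega$ and decreasing $\epsilon_0$, the maps $F_\epsilon$ and $F_0$ are Nash, and $F_\epsilon\to F_0$ and $DF_\epsilon\to DF_0$ uniformly.*

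### 2.2. Real Arithmetic and Infinitesimals

Input formulas are written with $+,-,\times$ and binary integers. The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to the truth of an existential sentence over $\mathbb R$. Existence of a real zero of one polynomial is complete for this class [3].

**Theorem 2 (Renegar [4, Thms. 1.1 and 1.2]).** *Fix the number of quantifier blocks. Consider prenex formulas with $N$ variables, Boolean structure of size $s$, and integer polynomials of degree at most $d\ge2$ and coefficient bit size at most $\tau$.*

1. *Quantifiers can be eliminated in time $\tau^{O(1)}(sd)^{N^{O(1)}}$. The same bound holds for the degrees and bit sizes in the output.*
2. *Sentences can be decided by a parallel algorithm with that many processors, in time polynomial in $N$, $s$ and $\log(d\tau)$.*

By the simulation of parallel time by space [5], part 2 also gives a work space bound polynomial in these quantities.

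Following [6], $\mathsf H\epsilon\,\psi$ means that $\psi$ holds for all sufficiently small $\epsilon>0$. Positive elements $\epsilon_1,\dots,\epsilon_M$ of a real closed extension of $\mathbb R$ are *successive infinitesimals* if each $\epsilon_i$ is smaller than every positive element of $\mathbb R(\epsilon_1,\dots,\epsilon_{i-1})$.

**Lemma 3 (Appendix).** *The sentence $\mathsf H\epsilon_1\cdots\mathsf H\epsilon_M\,\psi$ holds if and only if $\psi$ holds at successive infinitesimals. If $\psi$ is existential with integer coefficients, an equivalent existential sentence can be computed in polynomial time.*

### 2.3. Systems, Lie Derivatives and Local Invariants

**Definition 4.** A *system* $\Sigma$ on $\mathbb R^n$ with $m$ *modes* consists of sets
$$S_i=\{(x,v)\in\mathbb R^n\times\mathbb R^n:\exists u\ \Phi_i(x,v,u)\},\qquad 1\le i\le m,$$
where each $\Phi_i$ is quantifier-free. A *solution of mode $i$* is an absolutely continuous curve $\gamma:[0,T)\to\mathbb R^n$, with $T>0$, such that $(\gamma,\gamma')\in S_i$ almost everywhere.

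A set $X\subseteq\mathbb R^n$ is a *local invariant* if, for every $x\in X$ and every $i$, some solution of mode $i$ starts at $x$ and stays in $X$. The union of all local invariants is again one. We denote it by $\operatorname{Inv}(\Sigma)$.

For a control system, $\Phi_i$ says that $v=f_i(x,u)$, that the control $u$ is admissible, and that $x$ is safe. We do not assume that $X$ is semialgebraic.

The system is *explicit* if $S_i=\{(x,f_i(x)):x\in S\}$, where the $f_i$ are polynomial vector fields and the *safe set* $S$ is given by a quantifier-free formula. We write $\mathcal L_fq=\nabla q\cdot f$ for the Lie derivative.

If $q$ vanishes on a local invariant of an explicit system, then so does each $\mathcal L_{f_i}q$. Conversely, the zero set of an ideal closed under all $\mathcal L_{f_i}$ is invariant for as long as solutions exist, because solutions are analytic. Thus, for $S=\mathbf V_{\mathbb R}(A)$, the set $\operatorname{Inv}(\Sigma)$ is the zero set of all iterated Lie derivatives of $A$. For $m=1$ this is the largest invariant of [1].

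An *invariant manifold* is a nonempty Nash submanifold $M\subseteq\mathbb R^n$ that carries tangent Nash vector fields $v_1,\dots,v_m$ with $(x,v_i(x))\in S_i$ for all $x\in M$. It is a local invariant, since we can follow the fields $v_i$.

**Proposition 5.** *Every open ball $B$ that meets a local invariant $X$ contains an invariant manifold.*

*Proof.* Let $Z$ be the real Zariski closure of $X\cap B$, let $r=\dim Z$, and let $Z^\circ$ be the union of the $r$-dimensional strata of a Nash stratification of $Z$. Put
$$G_i=\{x\in Z^\circ\cap B:\ (x,v)\in S_i\text{ for some }v\in T_xZ^\circ\}.$$
A solution of mode $i$ in $X$ that starts in $Z^\circ\cap B$ lies in $G_i$ at almost all small times. Hence
$$X\cap B\subseteq (Z\setminus Z^\circ)\cup\bigcup_i(\overline{G_i}\setminus G_i)\cup\bigcap_iG_i .$$
The right side must have dimension $r$, so $\bigcap_iG_i$ has interior in $Z^\circ$. Choose the vectors $v_i$ semialgebraically on this interior, and shrink until they are Nash. ∎

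In particular, nonemptiness of $\operatorname{Inv}(\Sigma)$ does not change if solutions are required to be analytic and to obey the constraints at all times.

## 3. Explicit Systems and Existential Real Arithmetic

Until Section 3.3 we fix one vector field $f\in\mathbb R[x]^n$, with local flow $\varphi_t$, and write $\mathcal L=\mathcal L_f$.

**Example 6.** Let $x_1'=1$ and $x_{i+1}'=x_i^2$, and let $p=x_n$. A solution with $x_n\equiv0$ would have $x_{n-1}\equiv\dots\equiv x_1\equiv0$, which is impossible. So $\mathbf V_{\mathbb R}(p)$ contains no nonempty invariant. Yet along the solution through the origin, $x_i$ vanishes to order $2^i-1$. Thus $\mathcal L^jp(0)=0$ for all $j<2^n-1$.

### 3.1. Normal Vectors from $n$ Lie Derivatives

**Definition 7.** For $p\in\mathbb R[x]$, let $\operatorname{Cert}_p(a,\omega,\eta)$ be the formula
$$\exists x\,\exists e_0,\dots,e_{n-1}:\quad |x-a|^2+\Big|\omega-\sum_{j<n}e_j\nabla\mathcal L^jp(x)\Big|^2+\sum_{j<n}\big(e_j\,\mathcal L^jp(x)\big)^2\le\eta .$$
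A vector $\omega$ is *certified at $a$* if this formula holds for every $\eta>0$.

The multipliers $e_j$ may be very large, as long as their products with the values $\mathcal L^jp(x)$ are small.

**Lemma 8 (Normal vectors are certified).** *Let $Z$ be the real zero set of all $\mathcal L^jp$, $j\ge0$. Suppose that $Z$ is a Nash manifold near $a\in Z$, and let $\nu\perp T_aZ$. For all sufficiently small $t\ne0$, the vector $D\varphi_t(a)^{-\mathsf T}\nu$ is certified at $\varphi_t(a)$.*

*Proof.* We first certify $\nu$ using many Lie derivatives. We then reduce their number by moving along the flow.

*Step 1.* By Hilbert's basis theorem, there is a $d$ such that $p,\dots,\mathcal L^dp$ generate an ideal containing every $\mathcal L^jp$. Put $\rho=\sum_{j\le d}(\mathcal L^jp)^2$. Near $a$ we have $\mathcal L^jp=O(\sqrt\rho)$ for each $j$, and hence $\mathcal L\rho=O(\rho)$. Gronwall's inequality gives
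$$\mathcal L^jp(\varphi_t(x))=O\big(\sqrt{\rho(x)}\big)\qquad(j<n)\tag{1}$$
for $(t,x)$ near $(0,a)$.

Since $\nu\perp T_aZ$, there are a constant $C$ and a closed ball $B$ centered at $a$ such that
$$\ell(x):=C|x-a|^2-\nu\cdot(x-a)\ge|x-a|^2\qquad\text{on }Z\cap B.$$
Choose semialgebraically a minimizer $x(\epsilon)$ of $\rho/\epsilon+\ell$ on $B$. Comparison with $a$ gives
$$0\le\rho(x(\epsilon))/\epsilon\le-\ell(x(\epsilon)).$$
So the limit of $x(\epsilon)$ lies in $Z$ and satisfies $\ell\le0$, which forces it to be $a$. It follows that $\rho(x(\epsilon))/\epsilon\to0$.

For small $\epsilon$ the minimizer is interior, so there $\nabla\rho/\epsilon=-\nabla\ell\to\nu$. With $c_j=2\mathcal L^jp(x(\epsilon))/\epsilon$ we obtain
$$\sum_{j\le d}c_j\nabla\mathcal L^jp(x(\epsilon))\to\nu,\qquad |c|\sqrt{\rho(x(\epsilon))}\to0 .\tag{2}$$

*Step 2.* After substituting a power of $\tau$ for $\epsilon$, the curve $x$ is analytic at $\tau=0$. The vector function $G(t,\tau)=\nabla(p\circ\varphi_t)(x(\tau))$ is then analytic near $(0,0)$, and
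$$\partial_t^jG(t,\tau)=D\varphi_t(x(\tau))^{\mathsf T}\,\nabla\mathcal L^jp\big(\varphi_t(x(\tau))\big).\tag{3}$$
We claim that
$$G(t,\tau)=\sum_{i=1}^k u_i(t,\tau)\,b_i(\tau),\qquad k\le n,\tag{4}$$
with analytic scalar germs $u_i$ and analytic vector germs $b_i$, where the functions $u_i(\cdot,0)$ are linearly independent over $\mathbb R$.

The coordinates of $G$ give a representation (4) with $k=n$, possibly without the independence. Take a representation with $k$ minimal. Then the $u_i$ are linearly independent over the ring $\mathbb R\{\tau\}$ of convergent series. Indeed, a relation could be divided by a power of $\tau$ until one coefficient is a unit, and this would eliminate a term. Consequently, some $k\times k$ minor of the array $\big(\partial_t^ju_i(0,\tau)\big)_{i,j}$ is a nonzero series in $\tau$.

If the $u_i(\cdot,0)$ are dependent, a constant linear change makes $u_1(\cdot,0)=0$. Replace $(u_1,b_1)$ by $(u_1/\tau,\tau b_1)$. This lowers the order of the chosen minor by one, so it can happen only finitely often. The claim follows.

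*Step 3.* The Wronskian of the independent analytic functions $u_i(\cdot,0)$ is nonzero at every small $t\ne0$. Fix such a $t$. Differentiating (4) and inverting the Wronskian matrix expresses each $b_i(\tau)$ as a combination of the vectors $\partial_t^jG(t,\tau)$, $j<k$. The coefficients stay bounded as $\tau\to0$.

For $j\le d$, the vector $\nabla\mathcal L^jp(x(\tau))=\partial_t^jG(0,\tau)$ is in turn a bounded combination of the $b_i(\tau)$. By (3), the sum in (2) therefore equals
$$D\varphi_t(x(\tau))^{\mathsf T}\sum_{j<n}e_j\nabla\mathcal L^jp\big(\varphi_t(x(\tau))\big),\qquad\text{with } |e|=O(|c|).$$
By (1) and (2), each product $e_j\mathcal L^jp(\varphi_t(x(\tau)))$ tends to $0$. So the points $\varphi_t(x(\tau))$ and the multipliers $e_j$ certify $D\varphi_t(a)^{-\mathsf T}\nu$. ∎

### 3.2. An Existential Criterion

Let $S$ be defined by a quantifier-free formula $\Phi$, whose atoms are sign conditions on $q_1,\dots,q_s\in\mathbb R[x]$. For $\lambda\in\{0,1\}^s$ put $p_\lambda=\sum_i\lambda_iq_i^2$. For $0\le r\le n$, let $\operatorname{Good}_{r,\lambda}(a,\mu,\eta)$ say that there are vectors $\omega_l,y_l$, for $1\le l\le n-r$, such that:

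1. $\Phi(a)$ holds, and for each $i$ either $q_i(a)=0$ or $|q_i(a)|\ge\mu$;
2. $a$ and all $\omega_l,y_l$ have norm at most $1/\mu$, and the matrix $(\omega_k\cdot y_l)$ is the identity;
3. $\omega_l\cdot f(a)=0$ and $\operatorname{Cert}_{p_\lambda}(a,\omega_l,\eta)$ hold for every $l$.

We want to say that the good points fill out $r$ dimensions. Following Koiran [7], we test $n+1$ independent translates of one point. Introduce variables $\epsilon_{b,i}$ for $0\le b\le n$ and $1\le i\le n$, and let $\Theta$ be the formula
$$\bigvee_{r=0}^n\ \exists\lambda\in\{0,1\}^s\ \exists\pi\in\{0,1\}^{r\times n}\ \exists c\ \bigwedge_{b=0}^n\exists a^b\ \Big[\operatorname{Good}_{r,\lambda}(a^b,\mu,\eta)\wedge\pi a^b=c+(\epsilon_{b,1},\dots,\epsilon_{b,r})\Big].$$

**Theorem 9 (Existential invariant criterion).** *Some solution of $x'=f(x)$ lies in $S$ throughout a time interval of positive length if and only if*
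$$\mathsf H\mu\ \mathsf H\epsilon_{0,1}\cdots\mathsf H\epsilon_{n,n}\ \mathsf H\eta\quad\Theta .$$

*Proof.* Regard $\mu,\epsilon_{0,1},\dots,\epsilon_{n,n}$ as successive infinitesimals, and let $K$ be the real closure of the field they generate over $\mathbb R$. Let $R$ be the real closed field of formal Puiseux series in $\eta$ over $K$. By Lemma 3, the displayed sentence says that $\Theta$ holds in $R$.

($\Rightarrow$) Shorten the solution so that every $q_i$ has constant sign along it. Let $\lambda$ mark the $q_i$ that vanish, and define $Z$ from $p_\lambda$ as in Lemma 8. The points of $Z$ with this sign vector form a nonempty relatively open subset of $Z$, contained in $S$. Inside it choose a nonempty relatively open Nash manifold $W$, and put $r=\dim W$.

Let $a\in W$ and apply Lemma 8 to a basis of $(T_aW)^\perp$. For small $t\neq0$ we get $n-r$ independent vectors certified at $\varphi_t(a)\in W$. They are orthogonal to $f(\varphi_t(a))=D\varphi_t(a)f(a)$, because $f(a)\in T_aW$.

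For real $\mu_0>0$, let
$$W_{\mu_0}=\{a\in\mathbb R^n:\ \forall\eta>0\ \operatorname{Good}_{r,\lambda}(a,\mu_0,\eta)\}.$$
These sets grow as $\mu_0$ decreases. Their union is semialgebraic and contains a dense subset of $W$, so it has dimension at least $r$. By Baire's theorem, some $W_{\mu_0}$ has dimension at least $r$.

Some coordinate projection $\pi(W_{\mu_0})$ therefore contains a ball around a point $c\in\mathbb R^r$. Transfer this statement to $R$. Each $c+(\epsilon_{b,1},\dots,\epsilon_{b,r})$ lies in the ball, and $\mu<\mu_0$, so $\Theta$ holds.

($\Leftarrow$) Fix witnesses in $R$. For a series $y$ of nonnegative order, write $\hat y\in K$ for its constant term. By condition 2, the vectors $a^b,\omega_l,y_l$ and $c$ have nonnegative order.

If $r\ge1$, some block $(\epsilon_{b,1},\dots,\epsilon_{b,r})$ is algebraically independent over $\mathbb R(\hat c)$. Otherwise these blocks together with $\hat c$ would have transcendence degree at most $r+(n+1)(r-1)<(n+1)r$, a contradiction. Put $a=a^b$ for such a block, or for any block if $r=0$. Then $\mathbb R(\hat a)$ has transcendence degree at least $r$ over $\mathbb R$. In characteristic zero it follows that the $K$-vector space
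$$T=\{\partial\hat a:\ \partial\text{ is an $\mathbb R$-linear derivation of }K\}\subseteq K^n$$
has dimension at least $r$.

Extend any such $\partial$ to $R$ coefficientwise. The extension is a derivation and never lowers the order of a series. Let $x,e$ witness $\operatorname{Cert}_{p_\lambda}(a,\omega_l,\eta)$. Then $\hat x=\hat a$, and the chain rule gives
$$\Big(\sum_je_j\nabla\mathcal L^jp_\lambda(x)\Big)\cdot\partial x=\sum_je_j\,\partial\big(\mathcal L^jp_\lambda(x)\big).$$
Each term on the right has order at least that of $e_j\mathcal L^jp_\lambda(x)$, which is positive. Taking constant terms yields $\hat\omega_l\cdot\partial\hat a=0$.

The $n-r$ vectors $\hat\omega_l$ are independent by condition 2. Comparing dimensions shows that $T$ is their entire orthogonal complement. This complement contains $f(\hat a)$, so some derivation satisfies $\partial\hat a=f(\hat a)$. For this derivation, $\partial(q(\hat a))=(\mathcal Lq)(\hat a)$ for all $q\in\mathbb R[x]$.

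Let $I$ be the ideal generated by all $\mathcal L^jq_i$ for which $q_i(\hat a)=0$. We have shown that $\hat a$ is a zero of $I$. By condition 1, $\hat a$ has the same sign vector as $a$, so it satisfies $\Phi$. Since $I$ is finitely generated, transfer gives a real zero of $I$ with that sign vector. The solution through this point keeps the sign vector for a positive time. ∎

### 3.3. Several Vector Fields and the Complexity Bound

**Lemma 10.** *An explicit system $\Sigma$ can be transformed in polynomial time into an explicit system $\Sigma'$ with one mode, such that $\operatorname{Inv}(\Sigma)\neq\emptyset$ if and only if $\operatorname{Inv}(\Sigma')\ne\emptyset$. The equivalence holds for arbitrary real coefficients.*

*Proof.* Take distinct primes $\ell_{ij}$ for $1\le i\le m$ and $0\le j\le n$, as small as possible. Let $\Sigma'$ be
$$x'=\sum_iu_if_i(x),\qquad y_{ij}'=\alpha_{ij}y_{ij},\qquad\alpha_{ij}'=0,\qquad\text{where }u_i=\sum_jy_{ij}.$$
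Its safe set is given by $x\in S$, $y_{ij}\ne0$ and $\alpha_{ij}^2=\ell_{ij}$. If $\operatorname{Inv}(\Sigma)\ne\emptyset$, Proposition 5 gives a manifold in $S$ to which all $f_i$ are tangent. Starting on it gives a safe solution of $\Sigma'$.

Conversely, take a safe solution of $\Sigma'$. The $y_{ij}(t)$ are exponentials with $\mathbb Q$-linearly independent rates, so they are algebraically independent over $\mathbb R$. By the Vandermonde determinant, so are the derivatives $u_i^{(k)}$ with $k\le n$.

Let $\mathfrak p$ be the ideal of polynomials vanishing on the analytic curve $x(t)$. For $q\in\mathfrak p$, differentiation gives $\sum_iu_i\,\mathcal L_{f_i}q(x(t))=0$. Suppose, say, that $\mathcal L_{f_1}q\notin\mathfrak p$. Then $u_1$, and hence $x'$, lies in the function field $\mathbb R(x,u_2,\dots,u_m)$. By induction,
$$u_1,\dots,u_1^{(n)}\in\mathbb R\big(x,\ u_i^{(k)}:i\ge2,\ k\le n\big).$$
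Since $x$ has only $n$ coordinates, this contradicts algebraic independence.

Thus $\mathfrak p$ is closed under every $\mathcal L_{f_i}$. Choose $t_0$ with $x(t_0)\in S$ and $q_l(x(t_0))\ne0$ for all $q_l\notin\mathfrak p$. A small neighborhood of $x(t_0)$ in $\mathbf V_{\mathbb R}(\mathfrak p)$ lies in $S$ and is a local invariant of $\Sigma$. ∎

**Theorem 11 (Complexity for explicit systems).** *Deciding whether $\operatorname{Inv}(\Sigma)\neq\emptyset$ for an explicit system $\Sigma$ is $\exists\mathbb R$-complete. This holds for each fixed $m\geq1$, for $m$ given in the input, and under the restriction to algebraic safe sets.*

*Proof.* For hardness take all $f_i=0$ and $S=\mathbf V_{\mathbb R}(p)$. For membership, by Lemma 10, Theorem 9 and Lemma 3, it suffices to write $\Theta$ as an existential formula in polynomial time.

The value $\mathcal L^jp_\lambda(x)$ is $j!$ times the coefficient of $t^j$ in $p_\lambda(\varphi_t(x))$. Performing $n$ Picard iterations modulo $t^n$ gives a polynomial-size arithmetic circuit for these values, with inputs $x$ and $\lambda$. Differentiating gate by gate gives their gradients. We represent each gate by an existentially quantified variable and one equation. ∎

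**Corollary 12.** *The following problems are $\exists\mathbb R$-complete.*

1. *Given an explicit system with an algebraic safe set, and a set $\Xi$ defined by an existential formula, decide whether the largest invariant meets $\Xi$.*
2. *Given a polynomial vector field and a polynomial output map $h$, decide whether two distinct initial states produce the same output for all small times.*

*Proof.* (1) Hardness follows by taking $\Xi=\mathbb R^n$. For membership, write $\Xi$ as the projection of an algebraic set $\{(b,w):\xi(b,w)=0\}$. The largest invariant $Z$ is closed. By compactness, $Z\cap\Xi\ne\emptyset$ is equivalent to
$$\mathsf H\alpha\,\mathsf H\beta\ \ \exists x\in Z\ \exists b,w:\quad\xi(b,w)=0,\quad|(b,w)|\le1/\alpha,\quad|x-b|<\beta .$$
Adjoin $b,w$ as state variables with zero derivative, and add the three displayed conditions to the safe set. The statement following $\mathsf H\beta$ says exactly that this system has a nonempty local invariant. Apply Lemma 10 and Theorem 9 with $\alpha,\beta$ as real coefficients, and then apply Lemma 3 to the whole prefix.

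(2) Run two copies of the field, with safe set $h(x)=h(\tilde x)\wedge x\ne\tilde x$. For hardness take $f=0$ and $h(x,y)=(x,\,y\,p(x))$. ∎

Part 1 covers the use of templates in [1], where the template parameters are constant state variables. The set $\Xi$ can require, for example, that the parameters are not all zero and that the state is not an equilibrium.

## 4. Differential Elimination for Control Systems

Lemma 8 relies on an analytic flow near the invariant. A control system supplies no such flow, since the feedback is unknown. Here we approximate invariants by members of an explicit family of smooth varieties.

Let $\Sigma$ be any system. Put $z=(x,v_1,u_1,\dots,v_m,u_m)\in\mathbb R^N$ and $\Phi(z)=\bigwedge_i\Phi_i(x,v_i,u_i)$. Define coordinate projections by $Pz=x$ and $Q_iz=v_i$. An *integral manifold* is a nonempty Nash submanifold $W\subseteq\mathbb R^N$ such that
$$Q_iz\in P(T_zW)\qquad\text{for all }z\in W\text{ and all }i.$$

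An invariant manifold, after shrinking, lifts to an integral manifold on which $\Phi$ holds: choose the $u_i$ semialgebraically and take the graph. Conversely, let $\Phi$ hold on an integral manifold $W$. Near a point where $P|_W$ has maximal rank, $P$ is a submersion onto a manifold $M$ with a Nash section $\sigma$. The fields $Q_i\sigma$ make $M$ an invariant manifold.

### 4.1. A Family of Approximating Varieties

Fix $p\in\mathbb Z[z]$. We define polynomials $h_1,h_2,\dots$ in $z$ and in a growing list $\theta$ of parameters. Given $h_1,\dots,h_k$, let $J$ be their Jacobian with respect to $z$, and put
$$\Delta=\det(JJ^{\mathsf T}),\qquad\Pi=I-J^{\mathsf T}(JJ^{\mathsf T})^{-1}J .$$
For $k=0$ take $\Delta=1$ and $\Pi=I$. Where $\Delta\ne0$, the matrix $\Pi$ is the orthogonal projector onto $\ker J$.

Introduce fresh scalar parameters $\delta,\kappa,c$ and a fresh $N\times N$ parameter matrix $E$. Using the Frobenius norm, define
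$$g=\frac{p^2}{\delta}+\kappa\sum_{i=1}^m(Q_iz)^{\mathsf T}(\delta I+P\Pi P^{\mathsf T})^{-1}(Q_iz)+4\|\Pi-E\|^2,$$
$$h_{k+1}=\delta\,\Delta^2\,\det\!\big(\Delta(\delta I+P\Pi P^{\mathsf T})\big)\,(g-c).$$
The prefactor clears all denominators, and it is nonzero when $\delta>0$ and $\Delta\ne0$. In that case, completing the square gives
$$b^{\mathsf T}(\delta I+P\Pi P^{\mathsf T})^{-1}b=\min_{V\in\ker J}\Big(|V|^2+\frac{|PV-b|^2}{\delta}\Big).\tag{5}$$

Call a real parameter value $\theta$ *regular at level $k$* if $\Delta$ has no zero on $M_\theta=\{z:h_1=\dots=h_k=0\}$. Then $M_\theta$ is empty or a closed Nash submanifold of dimension $N-k$. If moreover $\delta>0$ and $c$ is a regular value of $g|_{M_\theta}$, then the extended parameter is regular at level $k+1$. It defines the variety $M_\theta\cap\{g=c\}$.

For $0\le k\le N$, let $\Psi_{p,k}(a)$ be the following statement.

> There are $\rho>0$, $C$, and an orthogonal projector $E$ of trace $N-k$ such that for every $\epsilon>0$ there is a $\theta$ such that for every $y\in\operatorname{im}E$ with $|y|<\rho$ there are $z,V_1,\dots,V_m$ satisfying
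> $$h_1=\dots=h_k=0,\quad\Delta\ne0,\quad E(z-a)=y,\quad|z-a|^2\le8|y|^2+\epsilon,$$
> $$p(z)^2\le\epsilon,\quad JV_i=0,\quad|V_i|^2\le C,\quad|PV_i-Q_iz|^2\le\epsilon .$$

This is a first-order formula with five quantifier blocks, whatever the value of $k$.

**Lemma 13 (Soundness).** *If $\Psi_{p,k}(a)$ holds, then every neighborhood of $a$ contains an integral manifold on which $p=0$.*

*Proof.* We may decrease $\rho$ at will. Choose $\theta(\epsilon)$, and then $z=F_\epsilon(y)$ and $V_i(y,\epsilon)$, semialgebraically. The maps $F_\epsilon$ and $V_i$ are bounded, so they have pointwise limits $F_0$ and $V_i^0$. By Lemma 1, $F_\epsilon\to F_0$ together with first derivatives on some ball $\Omega\subseteq\operatorname{im}E$.

Since $E(F_0(y)-a)=y$, the set $F_0(\Omega)$ is a Nash graph. It lies within $3\rho$ of $a$, and $p$ vanishes on it.

We have $E\,DF_\epsilon=\mathrm{id}$ and $J\,DF_\epsilon=0$. Comparing dimensions, the image of $DF_\epsilon$ is all of $\ker J$. Hence $V_i=DF_\epsilon\,EV_i$. In the limit, $V_i^0=DF_0\,EV_i^0$ is tangent to the graph, and $PV_i^0=Q_iF_0$. ∎

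**Lemma 14 (Descent).** *Every integral manifold $W$ on which $p=0$ contains a point $a$ satisfying $\Psi_{p,k}(a)$ for some $k\le N$.*

*Proof.* After shrinking, $W$ is parametrized by a Nash map $w$ on a ball $\Omega$, and there are Nash maps $\xi_i$ with $P\,Dw\,\xi_i=Q_iw$. We may assume that $w$, $Dw$ and the $\xi_i$ are bounded.

Say that level $k$ is *attained* if, after shrinking $\Omega$, there are semialgebraic families $\theta(\epsilon)$ and $w_\epsilon(y)$ with the following properties: $\theta(\epsilon)$ is regular at level $k$, the point $w_\epsilon(y)$ lies in $M_\epsilon:=M_{\theta(\epsilon)}$, and $w_\epsilon(y)\to w(y)$ for every $y$. Level $0$ is attained with $w_\epsilon=w$. No level above $N$ is attained, since the regular varieties there are empty. Let $k$ be the largest attained level.

*Choice of the next parameters.* Apply Lemma 1 to $w_\epsilon$ and to the bounded family $\Pi(w_\epsilon(y))$. After shrinking, $w_\epsilon\to w$ uniformly with first derivatives, and the projectors converge uniformly to a continuous limit. Let $E$ be one value of this limit. It is an orthogonal projector of rank $N-k$. Shrink again so that the limit stays within $1/8$ of $E$.

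The vectors $V_i=Dw_\epsilon\,\xi_i$ are tangent to $M_\epsilon$. For small $\epsilon$ they are bounded by a constant $C_0\ge1$, and
$$e(\epsilon):=\sup_{y\in\Omega}\Big(p(w_\epsilon)^2+\sum_i|PV_i-Q_iw_\epsilon|^2\Big)\to0 .$$
Put $\delta=\epsilon+\sqrt{e(\epsilon)}$ and $\kappa=1/(8mC_0^2)$. By (5), uniformly in $y$,
$$g(w_\epsilon(y))\le\tfrac18+\tfrac1{16}+o(1)<\tfrac12 .$$
Choose semialgebraically a regular value $c(\epsilon)\in(\tfrac12,1)$ of $g|_{M_\epsilon}$, and let $M_\epsilon'=M_\epsilon\cap\{g=c(\epsilon)\}$.

If the distance from $w_\epsilon(y)$ to $M'_\epsilon$ tended to $0$ for every $y$, a semialgebraic choice of nearest points would attain level $k+1$. Therefore there are $y^*\in\Omega$ and $\rho>0$ such that $z_\epsilon=w_\epsilon(y^*)$ has distance at least $4\rho$ from $M'_\epsilon$ for all small $\epsilon$. Put $a=w(y^*)$.

*Verification of $\Psi_{p,k}(a)$.* On $U_\epsilon=M_\epsilon\cap\{g<c(\epsilon)\}$ we have $\|\Pi-E\|\le1/2$. Hence $|EV|\ge|V|/2$ for every tangent vector $V$. So $z\mapsto E(z-a)$ is a local diffeomorphism from $U_\epsilon$ to $\operatorname{im}E$, and lifting a path at most doubles its length.

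Take $\epsilon$ so small that $|z_\epsilon-a|<\rho$. Given $y\in\operatorname{im}E$ with $|y|<\rho$, lift the segment from $E(z_\epsilon-a)$ to $y$, starting at $z_\epsilon$. Every partial lift has length at most $2|y|+2|z_\epsilon-a|<4\rho$. Since $M_\epsilon$ is closed, the lift stays in a compact subset of $U_\epsilon$, and so it extends over the whole segment. Its endpoint $z$ satisfies
$$E(z-a)=y,\qquad|z-a|^2\le8|y|^2+18|z_\epsilon-a|^2 .$$
From $g(z)<1$ we get $p(z)^2\le\delta$. By (5) we also get tangent vectors $V_i$ at $z$ with $|V_i|^2\le1/\kappa$ and $|PV_i-Q_iz|^2\le\delta/\kappa$. All error terms tend to $0$ uniformly in $y$. This proves $\Psi_{p,k}(a)$ with $C=1/\kappa$. ∎

### 4.2. Bounds on the Elimination Procedure

**Theorem 15 (Elimination for arbitrary systems).** *Deciding whether $\operatorname{Inv}(\Sigma)\ne\emptyset$ is in PSPACE. The closure of $\operatorname{Inv}(\Sigma)$ is semialgebraic, and a quantifier-free description of it can be computed in time $2^{L^{O(1)}}$, where $L$ is the input length.*

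*Proof.* Let $q_1,\dots,q_s$ be the polynomials in $\Phi$, and again put $p_\lambda=\sum_i\lambda_iq_i^2$. Let $\mathcal A$ be the set of points $a$ such that, for some $\lambda\in\{0,1\}^s$ and $k\le N$,
$$\Phi(a)\ \wedge\ \bigwedge_i\big(q_i(a)=0\leftrightarrow\lambda_i=1\big)\ \wedge\ \Psi_{p_\lambda,k}(a).\tag{6}$$

Zeros of $p_\lambda$ near such a point $a$ have the same sign vector as $a$, so they satisfy $\Phi$. Lemma 13 therefore gives invariant manifolds arbitrarily close to $Pa$. Conversely, a ball meeting $\operatorname{Inv}(\Sigma)$ contains an invariant manifold by Proposition 5. Lift it, shrink until all $q_i$ have constant sign, and apply Lemma 14. This shows that the ball meets $P\mathcal A$. Hence
$$\overline{\operatorname{Inv}(\Sigma)}=\overline{P\mathcal A}.$$

Formula (6) has $O(N^3)$ variables and Boolean structure of polynomial size. Each step from $h_1,\dots,h_k$ to $h_{k+1}$ multiplies a common bound on degrees and bit sizes by at most a polynomial in $L$. After $N$ steps, both are at most $2^{L^{O(1)}}$.

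Each step consists of differentiation, sums, products and determinants of order at most $N$, applied to dense coefficient arrays of size $2^{L^{O(1)}}$. Expand the determinants and use balanced trees for the sums and products. This takes polynomial parallel time, so every bit of (6) can be computed in polynomial space.

Now loop over $\lambda$ and $k$ and apply Theorem 2(2) to the existential closure of (6), recomputing input bits when they are needed. This decides $\mathcal A\ne\emptyset$ in polynomial space. Projection and closure add a bounded number of quantifier blocks, so Theorem 2(1) gives the description of $\overline{P\mathcal A}$. ∎

### 4.3. A Matching Lower Bound

We encode Shamir's interactive proof for PSPACE [8], in Shen's form [9]. The controller supplies the prover's messages and the disturbance supplies the challenges. Chains of integrators of different lengths force each message to be chosen before its challenge.

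**Theorem 16 (Complexity with control and switching).** *Deciding whether $\operatorname{Inv}(\Sigma)\neq\emptyset$ is PSPACE-complete for every fixed number $m\ge2$ of modes. It is PSPACE-hard already for the linear systems*
$$x'=M_1x+M_2u+\nu b,\qquad\nu\in\{0,1\},$$
*where $M_1,M_2,b$ have entries in $\{0,1\}$, the control $u$ is unconstrained, and the safe set is given by equations of degree at most two.*

*In the positive instances of the reduction, a polynomial feedback $u(x,\nu)$ keeps a nonempty smooth algebraic set of safe states invariant for all time, under every switching signal.*

*Proof.* Membership is Theorem 15. Modes can be repeated, so it suffices to prove hardness for $m=2$. We reduce from the truth of a quantified Boolean formula $\mathsf Q_1X_1\cdots\mathsf Q_\ell X_\ell\,\psi$, where $\psi$ is a nonempty 3-CNF.

*Arithmetization.* For a polynomial $F$, let $\alpha$ and $\beta$ be the results of setting $X_i=0$ and $X_i=1$. Define
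$$\forall_iF=\alpha\beta,\qquad\exists_iF=\alpha+\beta-\alpha\beta,\qquad\mathsf L_iF=(1-X_i)\alpha+X_i\beta .$$
List the operators
$$\mathsf Q_1\,\mathsf L_1\ \ \mathsf Q_2\,\mathsf L_1\mathsf L_2\ \cdots\ \mathsf Q_\ell\,\mathsf L_1\cdots\mathsf L_\ell$$
as $O_1,\dots,O_r$. Each $O_j$ acts on one variable $X_{\iota(j)}$, by a formula $o_j(X_{\iota(j)},\alpha,\beta)$ of one of the three kinds above.

Let $F_r$ be the product over all clauses of $1-\prod(1-\text{literal})$, where $\neg X_i$ is read as $1-X_i$. Put $F_{j-1}=O_jF_j$. The operators $\mathsf L_i$ preserve values on Boolean points, so $F_0$ is the constant $1$ if the formula is true and $0$ otherwise. Quantifiers are applied only to multilinear polynomials. Hence every $F_j$ has degree at most $d$ in each variable, where $d$ is three times the number of clauses.

*The system.* The states are $y_1,\dots,y_r$ and $g_{j,e,k}$, for $1\le j\le r$, $0\le e\le d$ and $0\le k\le r-j+1$. The dynamics is
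$$y_j'=y_{j+1}\ \ (j<r),\qquad y_r'=\nu,\qquad g_{j,e,k}'=g_{j,e,k+1}\ \ (k\le r-j),\qquad g_{j,e,r-j+1}'=u_{j,e}.$$

Write $G_j(Y)=\sum_eg_{j,e,0}Y^e$, and put $c_0=1$ and $c_j=G_j(y_j)$. Let $a^0$ be the zero vector of length $\ell$, and obtain $a^j$ from $a^{j-1}$ by replacing entry $\iota(j)$ with $y_j$. The safe set is defined by
$$c_{j-1}=o_j\big(a^{j-1}_{\iota(j)},G_j(0),G_j(1)\big)\quad(1\le j\le r),\qquad c_r=F_r(a^r).\tag{7}$$
To make these equations quadratic, add a state for each intermediate arithmetic result, with a new control as its derivative. The construction takes polynomial time.

For the analysis, let $H_j(Y)$ be $F_j$ evaluated at $a^{j-1}$ with entry $\iota(j)$ replaced by $Y$. Its coefficients $H_{j,e}$ lie in $\mathbb Z[y_1,\dots,y_{j-1}]$, and
$$H_j(y_j)=F_j(a^j),\qquad o_j\big(a^{j-1}_{\iota(j)},H_j(0),H_j(1)\big)=F_{j-1}(a^{j-1}).\tag{8}$$

*If the formula is true.* Let $\mathcal D=\sum_{i<r}y_{i+1}\,\partial/\partial y_i$. Consider the graph over $y\in\mathbb R^r$ given by $g_{j,e,k}=\mathcal D^kH_{j,e}$, with the auxiliary states at their intended values. It satisfies (7), by (8) and $F_0=1$.

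In mode $\nu$, time differentiation acts on polynomials in $y$ as $\mathcal D+\nu\,\partial/\partial y_r$. For $k\le r-j$, the polynomial $\mathcal D^kH_{j,e}$ does not involve $y_r$, so its time derivative is $\mathcal D^{k+1}H_{j,e}$ in both modes. Every remaining coordinate of the graph has its own control, which we set to the required polynomial in $(y,\nu)$. The graph is then invariant for all time.

*If $\operatorname{Inv}(\Sigma)\neq\emptyset$.* Take a connected invariant manifold, and regard its two tangent fields $v_0,v_1$ as derivations of its ring of analytic functions. Define further derivations by
$$A=v_0,\qquad B_0=v_1-v_0,\qquad B_{i+1}=B_iA-AB_i .$$
Suppose that functions $\phi_0,\dots,\phi_t$ satisfy $A\phi_k=\phi_{k+1}$ for $k<t$, and that each $B_0\phi_k$ is constant. Induction on $i$ then gives $B_i\phi_k=B_0\phi_{k+i}$ for $k+i\le t$.

Apply this to the chains $y_1,\dots,y_r$ and $g_{j,e,0},\dots,g_{j,e,r-j}$. The derivation $\partial_j=B_{r-j}$ satisfies
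$$\partial_jy_j=1,\qquad\partial_jy_i=0\ \ (i<j),\qquad\partial_jg_{j,e,0}=0 .$$
In particular, it kills all coefficients of $G_j-H_j$.

We show by downward induction that $c_j=F_j(a^j)$ on the manifold. For $j=r$ this is part of (7). If it holds for $j\ge1$, then $(G_j-H_j)(y_j)=0$. Applying $\partial_j$ repeatedly shows that all $Y$-derivatives of $G_j-H_j$ vanish at $y_j$, so $G_j=H_j$. Now (7) and (8) give $c_{j-1}=F_{j-1}(a^{j-1})$. At $j=0$ we obtain $F_0=1$, so the formula is true. ∎

The lower bound therefore applies to every notion of invariance between local invariance and all-time invariance under polynomial feedback.

## 5. Related Work

### 5.1. Invariant Generation and Checking

Invariance of a given semialgebraic set is decidable [10] and has a complete axiomatization [11]. Algebraic invariants can be generated from Lie derivatives and templates [12, 13], with Gröbner bases [14], or by differential elimination [1]. These methods produce equations for the invariant. Theorem 11 and Corollary 12 answer existential questions about it without producing equations.

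For linear dynamics and linear equality constraints, controlled invariants are computed by linear algebra [15]. The nonlinear zero dynamics algorithm [16] assumes constant ranks. Theorem 15 needs no regularity assumption, and Theorem 16 shows the cost of passing from linear to quadratic constraints.

Several ingredients have earlier sources.

- Tangency at a generic point as a criterion for solvability underlies Singer's theory of ordered differential fields [17] and the axioms of Pierce and Pillay [18].
- The limiting gradients in Theorem 9 are in the spirit of Thom's $a_f$ condition. The treatment of generic points and infinitesimals follows [6, 7].
- Gabrielov [19] and Binyamini [20] use about $n$ Lie derivatives of a perturbed polynomial to estimate multiplicities. Lemma 8 shares this theme, but recovers normal spaces of the real invariant.
- Lemma 14 is a real counterpart of Binyamini's descent through limits of complete intersections [21], which gives singly exponential degree bounds over differentially closed fields.

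### 5.2. Complexity

Ghorbal and Platzer [12] observed NP-hardness in algebraic invariant generation. The chain of ideals of Lie derivatives has a doubly exponential length bound [22]. For one vector field, the singly exponential multiplicity estimates of [19, 20], combined with Theorem 2, put nonemptiness of the largest algebraic invariant in PSPACE. We know of no earlier polynomial-time reduction of this problem to existential real arithmetic.

For implicit equations over $\mathbb C$ with one derivation, the prolongation bounds in [23, 24] are doubly exponential. Theorem 15 allows real inequalities and any number of modes. Other PSPACE-hardness results for polynomial flows, such as [25], simulate a machine along a trajectory. The reduction in Theorem 16 works on arbitrarily short time intervals.

A recent preprint [26] places $\exists\mathbb R$ in the counting hierarchy. Given that result, the problems of Theorem 11 and Corollary 12 lie in this hierarchy, and the problem of Theorem 16 does not reduce to them unless the hierarchy equals PSPACE.

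## 6. Conclusion

For polynomial vector fields, deciding whether a quantifier-free safe set contains a local invariant has the same complexity as deciding whether it contains a point. Switching alone does not change this. Control together with switching makes the problem PSPACE-complete.

The main remaining case is a single mode with control, that is, local solvability of a general real differential-algebraic system. We have only placed it between $\exists\mathbb R$ and PSPACE. Lemma 8 needs a given flow, while Theorem 16 needs brackets of two vector fields.

A second question is practical. The reduction in Theorem 11 represents infinitesimals by repeated squaring, which is unlikely to suit current solvers. Handling them symbolically might turn the certificates of Definition 7 into a usable method.

## Appendix

*Proof of Lemma 1.* We use the following observation. Given finitely many semialgebraic functions on $\Omega\times(0,\epsilon_0)$, we can shrink $\Omega$ and decrease $\epsilon_0$ so that all of them are Nash and have constant sign. To see this, take a cylindrical decomposition adapted to the functions and to $\epsilon=0$. Over an open cell of the base, the cell directly above $\epsilon=0$ contains the product of a ball and an interval $(0,\epsilon_1)$.

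We may thus assume that $F_\epsilon$ and $F_0$ are Nash. Let $G$ be a coordinate of $F_\epsilon-F_0$. For each $y$, the limit of $|\partial G/\partial y_j|$ as $\epsilon\to0$ exists in $[0,\infty]$.

Suppose that this limit is positive on a ball. Then it exceeds some $c>0$ on a smaller ball. By the observation, either $\partial G/\partial y_j>c$ or $\partial G/\partial y_j<-c$ holds on the product of a ball and an interval $(0,\epsilon_1)$. The mean value theorem contradicts the pointwise convergence $G\to0$. So, after shrinking, all first derivatives of $G$ with respect to $y$ tend to $0$ pointwise.

Finally, apply the observation to the $\epsilon$-derivatives of $G$ and of each $\partial G/\partial y_j$. The convergence becomes monotone, and Dini's theorem makes it uniform on a smaller closed ball. ∎

*Proof of Lemma 3.* By quantifier elimination, the truth of $\psi$ depends only on the signs of finitely many nonzero polynomials in $\epsilon_1,\dots,\epsilon_M$. Order monomials lexicographically, comparing the exponent of $\epsilon_M$ first. At successive infinitesimals, each polynomial has the sign of the coefficient of its lowest monomial. The same holds under the prefix $\mathsf H\epsilon_1\cdots\mathsf H\epsilon_M$. This proves the first assertion.

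For the second, Theorem 2(1) gives an integer $\gamma$, polynomial in the input length, with the following property. The number $T=2^\gamma$ exceeds the degree of each of these polynomials, and $2^T$ exceeds the sum of the absolute values of its integer coefficients.

Substitute $\epsilon_i=2^{-T^i}$. Every higher monomial is then smaller than the lowest one by a factor of at least $2^T$, so all signs are as above. The substituted numbers are obtained from $1/2$ by $\gamma M$ squarings, which we express by existentially quantified quadratic equations. ∎
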